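# The Alternating Policy is Stochastically Optimal for Borda Utilities under Full Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents divide indivisible items by picking their favourite remaining item in an order given by a policy. Suppose that they have Borda utilities and independent, uniformly random preferences. Kalinowski, Narodytska and Walsh proved that, for two agents, the alternating policy maximizes the expected utilitarian social welfare. We prove that it is optimal in distribution: for any number of agents and items and every threshold, it maximizes the probability that the welfare reaches the threshold. Under the same assumptions, it also maximizes the Nash product of the expected utilities. For convex scoring functions, we show that it is optimal for every planner with constant absolute risk aversion. For two agents with Borda utilities, optimality in distribution also holds in subgame perfect equilibrium.

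## 1 Introduction

Letting agents pick in turn is a common way to divide indivisible goods, and the designer's only decision is the order of the turns. Bouveret and Lang [2011] proposed comparing such orders, called policies, by their expected welfare under random preferences. Kalinowski, Narodytska and Walsh [2013a] proved that strict alternation maximizes the expected utilitarian welfare for two agents with Borda utilities and independent uniform preferences. They asked about more agents and conjectured an extension to convex scoring functions. The survey of Walsh [2020] records both as unresolved. More recently, Bouveret et al. [2025] optimized utilitarian, egalitarian and Nash welfare over the policies in which each agent's turns are consecutive.

These results concern expectations. A planner who allocates only once may care more about avoiding a poor outcome, and a policy with a higher mean can be worse in this respect. We show that, with Borda utilities and independent uniform preferences, the planner's attitude to risk does not affect the best choice. For any number of agents, the welfare of the alternating policy first-order stochastically dominates that of every other policy. Our method also gives results on Nash welfare, on risk-averse planners with convex scoring functions, and on two strategic agents.

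The proof rests on an inequality for exchanging turns between two agents. The passage from such an inequality to the alternating policy follows a pattern that Lam, Postnikov and Pylyavskyy [2007] used for products of Schur functions. Optimality in distribution is also known in stochastic scheduling [Weber, 1982], where, unlike a policy here, the scheduler observes the random outcomes as they occur.

## 2 Notation

There are $p$ items and $n\ge2$ agents. Throughout, the agents' strict preference orders are independent and uniformly distributed (*full independence*). The item that an agent ranks $r$th has *score* $p-r+1$ for her. An item of score $v$ has utility $w(v)$, and utilities are additive. Borda utilities are given by $w(v)=v$. We call $w$ *convex* if its increments are nonnegative and nondecreasing, and we extend it beyond $p$ so that it stays convex.

A *policy* is a sequence $\pi\in\{1,\dots,n\}^p$. Except in Section 6, agent $\pi_m$ takes her favourite remaining item at step $m$. The alternating policy is $\pi^*=12\ldots n12\ldots n\ldots$. The utility of agent $i$ is a random variable $u_i(\pi)$ with mean $\overline u_i(\pi)$. The utilitarian social welfare is $\mathrm{sw}(\pi)=\sum_iu_i(\pi)$.

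A *list* is a finite, strictly decreasing sequence of positive integers, padded with zeros. The list $a^i$ of agent $i$ records how many items are left at each of her turns. For instance, $1221$ has the lists $(4,1)$ and $(3,2)$. Policies thus correspond to $n$-tuples of lists that partition $\{1,\dots,p\}$. The entrywise maximum $a\vee b$ and minimum $a\wedge b$ of two lists are again lists.

## 3 Computing the Distribution of the Social Welfare

For integers $x>h\ge1$, let
$$K_h(x,u)=\binom{u-1}{h-1}\Big/\binom{x-1}{h}\qquad(h\le u<x),$$
and let $K_h(x,u)=0$ for other $u$. This is the distribution of the maximum of a random $h$-subset of $\{1,\dots,x-1\}$.

Given a list $a$ of length $\ell$ with $a_1<x$, put $V_0=x$ and successively draw $V_j$ from $K_{a_j}(V_{j-1},\cdot)$. Define
$$U(x,a)=w(V_1)+\dots+w(V_\ell).$$
Whenever we add several such variables, they are independent.

**Lemma 1.** *Under any policy, the agents' utilities are independent, and $u_i(\pi)$ is distributed as $U(p+1,a^i)$. This remains true conditionally on the order in which the items are picked.*

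*Proof.* Fix an order, and give the name $c$ to the item picked when $c$ items are left. This order occurs exactly when each agent, for every $c$ in her list, prefers item $c$ to items $1,\dots,c-1$. Each of these conditions involves one agent only. Conditionally on them, the preference orders are therefore independent, and each is uniform subject to its own conditions.

Consider an agent with list $a$, and put $a_0=V_0=p+1$. Her scores $V_j$ for the items $a_j$ satisfy $a_j\le V_j<V_{j-1}$. Given these scores, assign scores to the other items $c$ in increasing order of $c$. If $a_{j+1}<c<a_j$, then item $c$ needs a score below $V_j$, and $c-1$ of those scores are already in use. So the number of admissible preference orders is
$$\prod_{j=0}^{\ell}\ \prod_{a_{j+1}<c<a_j}(V_j-c).$$
As a function of $V_1,\dots,V_\ell$, this is proportional to $\prod_{j=1}^{\ell}\binom{V_j-1}{a_j-1}/\binom{V_j-1}{a_{j+1}}$, and hence to $\prod_{j=1}^\ell K_{a_j}(V_{j-1},V_j)$. ∎

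Since $K_h(x,\cdot)$ has mean $hx/(h+1)$, for Borda utilities we get
$$\mathbb E\,U(x,a)=x\sum_{j\ge1}\prod_{l\le j}\frac{a_l}{a_l+1}.\tag{1}$$
For $x=p+1$, this also follows by unrolling the recursion of Kalinowski et al. [2013a]. A decomposition related to Lemma 1, for two alternating players, appears in [Billera et al., 2015].

**Example 1.** For two agents, four items and Borda utilities, Lemma 1 gives the following values of $24\Pr[\mathrm{sw}(\pi)\ge t]$.

| $\pi$ | $t=10$ | $t=11$ | $t=12$ | $t=13$ | $t=14$ |
|---|---|---|---|---|---|
| 1212 | 24 | 23 | 18 | 10 | 4 |
| 1221 | 24 | 22 | 18 | 10 | 4 |
| 1122 | 24 | 20 | 16 | 8 | 4 |
| 1121 | 24 | 22 | 16 | 6 | 0 |

Policy $1122$ has a higher mean than $1121$, but it is less likely to reach welfare $11$. The alternating policy is best in every column.

## 4 Stochastic Optimality of the Alternating Policy

Our main result says that the last observation holds in general.

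**Theorem 1.** *Suppose Borda utilities and full independence. For all $n$ and $p$, every policy $\pi$ and every real $t$,*
$$\Pr[\mathrm{sw}(\pi^*)\ge t]\ \ge\ \Pr[\mathrm{sw}(\pi)\ge t].$$
*Equivalently, $\pi^*$ maximizes $\mathbb E\,\psi(\mathrm{sw}(\pi))$ for every nondecreasing function $\psi$.*

The theorem of Kalinowski et al. [2013a] is the case $n=2$, $\psi(s)=s$. Theorem 1 extends to every nondecreasing affine $w$, since the welfare is then a nondecreasing affine function of the Borda welfare.

It also covers competing rules that choose the next agent using independent coin flips and the items picked so far. Conditionally on the coins and the order of the picks, Lemma 1 shows that the welfare of such a rule is distributed as under some fixed policy.

The proof has two parts. We first show that simple exchanges of turns transform any policy into $\pi^*$. We then show that each exchange improves the distribution of the welfare.

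**Exchanges.** Interleave the lists of a policy into a single sequence $c$, with $c_{(j-1)n+i}=a^i_j$. For $1\le i\le n$, *exchange $i$* sorts every pair $(c_m,c_{m+1})$ with $m\equiv i\pmod n$ into nonincreasing order. In terms of lists, it acts as follows.

- For $i<n$, it replaces $a=a^i$ and $b=a^{i+1}$ by $a\vee b$ and $a\wedge b$.
- For $i=n$, it does the same to $a=a^n$ and $b=(a^1_2,a^1_3,\dots)$. Agent 1 keeps her first turn.

In both cases the result is a policy.

**Lemma 2.** *Every policy can be transformed into $\pi^*$ by finitely many exchanges.*

*Proof.* If $c$ is not nonincreasing, some exchange changes it, and this strictly decreases the positive integer $\sum_m mc_m$. So we eventually reach $c=(p,p-1,\dots,1,0,\dots)$, which encodes $\pi^*$. ∎

**Theorem 2.** *Suppose Borda utilities, and let $\psi$ be nondecreasing. Let $x_0\ge y_0$, and let $a,b$ be lists with no common positive entry such that $a_1<x_0$ and $b_1<y_0$. Then*
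$$\mathbb E\,\psi\big(U(x_0,a)+U(y_0,b)\big)\le \mathbb E\,\psi\big(U(x_0,a\vee b)+U(y_0,a\wedge b)\big).\tag{2}$$

*Proof of Theorem 1 from Theorem 2.* By Lemma 2, it suffices to show that no exchange decreases $\mathbb E\,\psi(\mathrm{sw})$. By Lemma 1, we may condition on the utilities of the agents not involved and absorb their sum into $\psi$. For exchange $i<n$, apply (2) with $x_0=y_0=p+1$.

Exchange $n$ changes nothing if agent 1 has no turn. Otherwise, condition on the score $y_0$ of her first pick, whose distribution is unaffected by the exchange. Absorb $w(y_0)$ into $\psi$ and apply (2) with $x_0=p+1$. ∎

**Proving the exchange inequality.** A direct induction on the length of the lists fails, because the condition $x_0\ge y_0$ is needed but is not preserved.

**Example 2.** Take $x_0=3$, $y_0=4$, $a=(1)$, $b=(2)$ and $\psi(s)=s$. By (1), the left side of (2) is $25/6$ and the right side is $4$. Even if we start with $x_0\ge y_0$, the scores may be in this unfavourable order after one pick each.

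We handle this by pairing the probability of each unfavourable state with an equal amount of probability from its mirror image. The paired part is symmetric in the two agents, and we need to estimate only the rest.

For a function $M$ of $(x,y)$, possibly with a further argument $s$, define
$$\widetilde M(x,y)=M(y,x),\qquad M^\circ(x,y)=M(\min(x,y),\max(x,y)),\qquad M^+=M-M^\circ.$$
These operations are linear. The function $M^\circ$ is symmetric, and $M^+$ vanishes for $x\le y$. We call $M$ *biased* if $M^+\ge0$. For finitely supported $M$, we write $\langle M,F\rangle=\sum M\cdot F$. We also use the operator
$$DF(x,y)=x\,[F(x+1,y)-F(x,y)]-y\,[F(x,y+1)-F(x,y)].$$

The following definitions apply to any convex $w$. Put $h_j=\max(a_j,b_j)$ and $k_j=\min(a_j,b_j)$, and let $\ell$ be the length of the shorter list. Then $h_j>k_j\ge1$ for $j\le\ell$.

A *state* $(s,x,y)$ consists of the utility collected so far and the two agents' latest scores. For $1\le j\le\ell$, let $T_j$ be the transition that moves from $(s,x,y)$, where $x>h_j$ and $y>k_j$, to $(s+w(u)+w(v),u,v)$ with probability $K_{h_j}(x,u)K_{k_j}(y,v)$. Write $\delta_z$ for the point mass at $z$, and put
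$$M_0=\delta_{(0,x_0,y_0)},\qquad M_j=M_{j-1}T_j.$$
Thus $M_j$ is the distribution of the state after $j$ picks each with the *new* lists.

The value of continuing with the *old* lists is
$$\Phi_j(s,x,y)=\mathbb E\,\psi\big(s+U(x,(a_{j+1},\dots))+U(y,(b_{j+1},\dots))\big),$$
which is defined for $x>a_{j+1}$ and $y>b_{j+1}$. Let $f(s,x)=\mathbb E\,\psi(s+U(x,(h_{\ell+1},\dots)))$. Then $\Phi_\ell$ is $f(s,x)$ or $f(s,y)$, depending on which list is longer.

We now construct upper bounds $\Psi_j$ for $\Phi_j$. They are symmetric in $x,y$, and are defined when $\max(x,y)>h_{j+1}$ and $\min(x,y)>k_{j+1}$. This domain contains that of $\Phi_j$. Start with $\Psi_\ell(s,x,y)=f(s,\max(x,y))$. Given $\Psi_j$, define
$$H_j(M)=\langle M^\circ,\Phi_j\rangle+\langle M^+,\Psi_j\rangle$$
for $M$ supported on $x>h_{j+1}$, $y>k_{j+1}$. Here $M^\circ$ is supported on $x,y>h_{j+1}$, so both terms make sense. For $j\ge1$, put
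$$\Psi_{j-1}(s,x,y)=H_j(\delta_{(s,x,y)}T_j)\qquad(x\ge y),\tag{3}$$
and extend by symmetry.

The next two lemmas are proved in the Appendix.

**Lemma 3.** *Let $w$ be convex and $\psi$ nondecreasing. For $0\le j\le\ell$:*

1. *$\Psi_j$ is nondecreasing in $s$;*
2. *$D\Psi_j\ge0$ where $x>y$;*
3. *$\Psi_j\ge\Phi_j$ wherever $\Phi_j$ is defined.*

**Lemma 4.** *Let $1\le j\le\ell$ and $L=M_{j-1}^\circ T_j$.*

1. *For Borda utilities, $L$ is biased.*
2. *For convex $w$ and $\lambda>0$, the function $\sum_se^{-\lambda s}L(s,x,y)$ is biased.*

*Proof of Theorem 2.* We show that $H_j(M_j)$ is nondecreasing in $j$. Let $L=M^\circ_{j-1}T_j$. Put $\Phi=\Phi_j$ if $a_j>b_j$, and $\Phi=\widetilde\Phi_j$ otherwise. Since $M_{j-1}^\circ$ is symmetric, $\langle M^\circ_{j-1},\Phi_{j-1}\rangle=\langle L,\Phi\rangle$. By (3) and linearity, $\langle M^+_{j-1},\Psi_{j-1}\rangle=H_j(M^+_{j-1}T_j)$. Using $\langle L^\circ,\Phi\rangle=\langle L^\circ,\Phi_j\rangle$, we obtain
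$$H_j(M_j)-H_{j-1}(M_{j-1})=H_j(L)-\langle L,\Phi\rangle=\langle L^+,\Psi_j-\Phi\rangle.\tag{4}$$
This is nonnegative by Lemmas 3(3) and 4(1) and the symmetry of $\Psi_j$.

The first term $H_0(M_0)$ equals $\Phi_0(0,x_0,y_0)$ if $x_0=y_0$, and $\Psi_0(0,x_0,y_0)$ if $x_0>y_0$. In both cases it is at least the left side of (2). By the symmetry of $M_\ell^\circ$, the last term is
$$H_\ell(M_\ell)=\langle M_\ell^\circ,f(s,x)\rangle+\langle M_\ell^+,f(s,x)\rangle=\langle M_\ell,f(s,x)\rangle,$$
which is the right side of (2). ∎

## 5 Other Utilities and Welfare Measures

For convex scoring functions, the same argument gives a weaker form of dominance.

**Theorem 3.** *Suppose that $w$ is convex and that full independence holds. For all $n$, $p$ and $\lambda>0$, the alternating policy maximizes $\mathbb E[-e^{-\lambda\,\mathrm{sw}(\pi)}]$.*

*Proof.* For $\psi(s)=-e^{-\lambda s}$, each $\Phi_j$ is $e^{-\lambda s}$ times a function of $(x,y)$. By (3), so is each $\Psi_j$. Hence (4) is nonnegative by Lemmas 3(3) and 4(2). The rest of the proofs of Theorems 2 and 1 is unchanged. ∎

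For positive convex $w$, integrating over $\lambda$ shows that $\pi^*$ also maximizes $\mathbb E\log\mathrm{sw}$ and $\mathbb E\,\mathrm{sw}^\rho$ for $0<\rho<1$. Indeed, $\log s=\int_0^\infty(e^{-\lambda}-e^{-\lambda s})\lambda^{-1}d\lambda$, and $s^\rho$ is a positive multiple of $\int_0^\infty(1-e^{-\lambda s})\lambda^{-1-\rho}d\lambda$. The risk-neutral limit $\lambda\to0$ gives the statement about expectations conjectured by Kalinowski et al. [2013a].

Although alternation favours the first agent, it also stays optimal under moderate aversion to inequality.

**Theorem 4.** *Suppose Borda utilities and full independence. For all $n$ and $p$, the alternating policy maximizes the Nash product $\prod_i\overline u_i(\pi)=\mathbb E\prod_iu_i(\pi)$. It also maximizes $\sum_i\overline u_i(\pi)^\rho$ for every $0<\rho\le1$.*

*Proof.* The two expressions for the Nash product agree by Lemma 1. Consider an exchange acting on lists $a,b$, and put $A_j=\prod_{l\le j}\frac{a_l}{a_l+1}$ and $B_j=\prod_{l\le j}\frac{b_l}{b_l+1}$. For $j<m$,
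$$A_mB_j+A_jB_m=A_jB_j(\alpha+\beta),\qquad \alpha=\prod_{j<l\le m}\frac{a_l}{a_l+1},\quad\beta=\prod_{j<l\le m}\frac{b_l}{b_l+1}.$$
The exchange preserves $A_jB_j$ and $\alpha\beta$, and it does not decrease $\max(\alpha,\beta)$. So it does not decrease $\alpha+\beta$. Summing over $j$ and $m$, it does not decrease $(\sum_{j\ge1}A_j)(\sum_{j\ge1}B_j)$. Clearly it does not decrease $\sum A_j$ either.

By (1), the product of the two affected expected utilities is a fixed multiple of $(\sum A_j)(\sum B_j)$ for exchanges $i<n$, and of $(\sum A_j)(1+\sum B_j)$ for exchange $n$. Hence this product does not decrease, and Lemma 2 gives the first claim.

The sum of the two expected utilities does not decrease either, by the proof of Theorem 1. This covers $\rho=1$, and shows that $\pi^*$ maximizes $\prod_i(1+z\overline u_i)$ for every $z>0$. For $0<\rho<1$, the claim follows because $u^\rho$ is a fixed positive multiple of $\int_0^\infty\log(1+zu)z^{-1-\rho}dz$. ∎

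Thus $\pi^*$ maximizes every power mean of the expected utilities with exponent $\rho\in[0,1]$. No other exponent works for all $n$ and $p$.

**Example 3.** The policies $1212$ and $1221$ give expected utilities $(20/3,45/8)$ and $(6,25/4)$. The products agree and the second pair is closer together, so $1221$ has the larger power mean for every $\rho<0$.

For $\rho>1$, take $p=n$ and give the last turn of $\pi^*$ to agent 1. This replaces the expected utilities $n$ and $(n+1)/2$ by $3n/2$ and $0$. It is an improvement for large $n$, since $(3/2)^\rho>1+2^{-\rho}$.

## 6 Strategic Behaviour

Suppose now that two agents know each other's preferences, and that each maximizes her own utility. We use the following known result. For any policy $\pi$, every subgame perfect equilibrium yields the allocation obtained by sincere picking under the reversed policy, with each agent using the reverse of the *other* agent's preference order. This is due to Kohler and Chandrasekaran [1971] for alternation. For general policies, see Kalinowski et al. [2013b] and Levine et al. [2013, Theorem 1].

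**Theorem 5.** *For two agents with Borda utilities under full independence, and for every $t$, the alternating policy maximizes the probability that the utilitarian welfare in subgame perfect equilibrium is at least $t$.*

*Proof.* Let $\sigma_i(S)$ be the Borda utility of bundle $S$ to agent $i$, and let $(S_1,S_2)$ be the equilibrium allocation. In the swapped and reversed profile, this allocation has welfare
$$p(p+1)-\sigma_2(S_1)-\sigma_1(S_2)=\sigma_1(S_1)+\sigma_2(S_2).$$
Swapping and reversing is a bijection on profiles. So the equilibrium welfare of $\pi$ has the same distribution as the sincere welfare of the reversed policy. The reverse of $\pi^*$ is $\pi^*$ up to renaming the agents, and Theorem 1 applies. ∎

## 7 Conclusions

With Borda utilities and full independence, the alternating policy maximizes every quantile of the utilitarian welfare for any number of agents. It also maximizes every power mean of the expected utilities between the Nash and utilitarian ones. For other convex scoring functions, we have proved only the weaker Theorem 3. Does first-order dominance hold for them too? Our proof of it uses linearity only in Lemma 4(1). We also do not know whether Theorem 5 holds for three or more agents.

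## References

- L. J. Billera, L. Levine and K. Mészáros. How to decompose a permutation into a pair of labeled Dyck paths by playing a game. *Proc. Amer. Math. Soc.*, 2015. arXiv:1306.6744.
- S. Bouveret and J. Lang. A general elicitation-free protocol for allocating indivisible goods. *IJCAI*, 2011.
- S. Bouveret, H. Gilbert, J. Lang and G. Méroué. Constrained serial dictatorships can be fair. *IJCAI*, 2025.
- T. Kalinowski, N. Narodytska and T. Walsh. A social welfare optimal sequential allocation procedure. *IJCAI*, 2013a. arXiv:1304.5892.
- T. Kalinowski, N. Narodytska, T. Walsh and L. Xia. Strategic behavior when allocating indivisible goods sequentially. *AAAI*, 2013b.
- D. A. Kohler and R. Chandrasekaran. A class of sequential games. *Operations Research*, 19:270–277, 1971.
- T. Lam, A. Postnikov and P. Pylyavskyy. Schur positivity and Schur log-concavity. *Amer. J. Math.*, 2007. arXiv:math/0502446.
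- L. Levine, S. Sheffield and K. E. Stange. A duality principle for selection games. *Proc. Amer. Math. Soc.*, 2013. arXiv:1110.2712.
- B. E. Sagan. Inductive proofs of $q$-log concavity. *Discrete Math.*, 1992.
- T. Walsh. Fair division: the computer scientist's perspective. *IJCAI*, 2020. arXiv:2005.04855.
- R. R. Weber. Scheduling jobs with stochastic processing requirements on parallel machines to minimize makespan or flowtime. *J. Appl. Probab.*, 19:167–182, 1982.

## Appendix: Proofs of Lemmas 3 and 4

### A.1 Technical lemmas

Fix $h>k\ge1$. For $x>h$, put $R(x)=\binom{x-1}{h}/\binom{x-1}{k}$. This is a positive multiple of $\prod_{c=k+1}^h(x-c)$, so it is positive, increasing and log-concave. For $v\ge h$ we have
$$\binom{v-1}{k-1}=\frac kh\binom{v-1}{h-1}\frac1{R(v+1)}.\tag{5}$$

Write $K_h\varphi(x)=\sum_uK_h(x,u)\varphi(u)$ and $Y\varphi(x)=x[\varphi(x+1)-\varphi(x)]$, so that $D=Y\otimes I-I\otimes Y$. For $x>h$,
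$$YK_h\varphi=h(\varphi-K_h\varphi)=K_hY\varphi,\tag{6}$$
and likewise with $k$ in place of $h$. The first equality follows from
$$K_h\varphi(x+1)=\tfrac hx\varphi(x)+\big(1-\tfrac hx\big)K_h\varphi(x).$$
The second follows from $u\binom{u-1}{h-1}=h\binom uh$ and summation by parts:
$$\sum_{u=h}^{x-1}\binom uh[\varphi(u+1)-\varphi(u)]=\binom{x-1}h\varphi(x)-\sum_{u=h}^{x-1}\binom{u-1}{h-1}\varphi(u).$$

**Lemma 5.** *Let $F$ be symmetric on $\{\max(u,v)\ge h,\ \min(u,v)\ge k\}$, with $DF(u,v)\ge0$ for $u>v$. For $x\ge y$ with $x>h$ and $y>k$, let $P(u,v)=K_h(x,u)K_k(y,v)$.*

1. *$P$ is biased.*
2. *If $Z(u,v)\ge0$ for $u,v\ge h$, then $J(x,y)=\langle P,F\rangle-\langle P^\circ,Z\rangle$ satisfies $DJ\ge0$ for $x>y$.*
3. *If $y>h$ and $P'(u,v)=K_k(x,u)K_h(y,v)$, then $P'\ge P^\circ$ and $\langle P',F\rangle\le\langle P,F\rangle$.*

*Proof.* (1) If $u\le v$ and $P(u,v)>0$, then $h\le u\le v<y\le x$. By (5), $P(v,u)/P(u,v)=R(v+1)/R(u+1)\ge1$. This also shows that $P^\circ$ is supported on the square $h\le u,v<y$.

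(2) By (6), applying $D$ in $(x,y)$ to $\langle P,F\rangle$ gives $\langle P,DF\rangle$. As $DF$ is antisymmetric, this equals $\langle P^+,DF\rangle\ge0$.

For $x\ge y$, the description of the support of $P^\circ$ gives
$$B(x,y):=\langle P^\circ,Z\rangle=\frac{C(y)}{\binom{x-1}h\binom{y-1}k},$$
where $C$ is nonnegative, nondecreasing and independent of $x$. For $x>y$ it follows that
$$x[B(x+1,y)-B(x,y)]=-hB(x,y),\qquad y[B(x,y+1)-B(x,y)]\ge-kB(x,y).$$
Hence $DB\le-(h-k)B\le0$, and so $DJ\ge0$.

(3) On the square $h\le u,v<y$, we have $P'(u,v)=P(v,u)R(x)/R(y)\ge P^\circ(u,v)$. This proves the first claim.

For the second, extend $F$ by zero to $k\le u,v<h$, and put $G=K_hK_k$. By (6), at arguments greater than $h$ we have $GY=k(K_h-G)=h(K_k-G)$. Substituting $K_h=G+GY/k$ and $K_k=G+GY/h$ gives
$$K_h\otimes K_k-K_k\otimes K_h=\Big(\frac1k-\frac1h\Big)(G\otimes G)D.$$
By the antisymmetry of $DF$,
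$$\langle P-P',F\rangle=\Big(\frac1k-\frac1h\Big)\sum_{u>v\ge k}\big[G(x,u)G(y,v)-G(x,v)G(y,u)\big]DF(u,v).\tag{7}$$

Let $\Gamma_t=\sum_{z=h}^t\binom{z-1}{h-1}/\binom{z-1}k$, which is nondecreasing in $t$ and zero for $t<h$. With $r_+=\max(r,0)$,
$$G(x,u)=\binom{u-1}{k-1}(\Gamma_{x-1}-\Gamma_u)_+\Big/\binom{x-1}h.$$
So the bracket in (7) is a positive multiple of
$$(\Gamma_{x-1}-\Gamma_u)_+(\Gamma_{y-1}-\Gamma_v)_+-(\Gamma_{x-1}-\Gamma_v)_+(\Gamma_{y-1}-\Gamma_u)_+.$$
If $\Gamma_{y-1}\le\Gamma_u$, the second term is zero. Otherwise the expression equals $(\Gamma_{x-1}-\Gamma_{y-1})(\Gamma_u-\Gamma_v)$. The bracket is therefore nonnegative. It vanishes when $u<h$, since then $\Gamma_u=\Gamma_v=0$. When $u\ge h$, we have $DF(u,v)\ge0$ by assumption. Thus (7) is nonnegative. ∎

We call a nonnegative function $N$ on a quadrant $x,y\ge c$ *peaked* if
$$N(x',y')\ge N(x,y)\quad\text{whenever } x\le x'\le y\text{ and }x'+y'=x+y.$$
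Equivalently, $N$ is biased and $N(x,y)\ge N(x-1,y+1)$ for $c<x\le y$. If $N$ is peaked, then so is $N^\circ$. So is $\eta(x)\eta(y)N(x,y)$, for any positive log-concave $\eta$. Our use of this property is in the spirit of inductive proofs of $q$-log-concavity [Sagan, 1992].

**Lemma 6.** *If $N$ is finitely supported and peaked on $x,y>h$, then*
$$\widehat N(u,v)=\sum_{x>u,\ y>v}N(x,y)\frac{R(y)}{R(v+1)}$$
*is peaked on $u,v\ge h$.*

*Proof.* We first show that $\widehat N(v,u)\ge\widehat N(u,v)$ for $u<v$, treating $N^+$ and $N^\circ$ separately. A nonzero term $N^+(x,y)$ in $\widehat N(u,v)$ has $x>y>v$. It therefore also occurs in $\widehat N(v,u)$, with the larger weight $R(y)/R(u+1)$.

For $N^\circ$, put $\theta(\alpha)=R(v+\alpha)/R(v+1)$ for $\alpha\ge1$. This function is increasing, and log-concavity gives $R(u+\beta)/R(u+1)\ge\theta(\beta)$. By symmetry, the contribution of $N^\circ$ to $\widehat N(v,u)-\widehat N(u,v)$ is at least
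$$\sum_{\alpha,\beta\ge1}N^\circ(v+\alpha,u+\beta)[\theta(\beta)-\theta(\alpha)]
=\sum_{\alpha<\beta}\big[N^\circ(v+\alpha,u+\beta)-N^\circ(u+\alpha,v+\beta)\big][\theta(\beta)-\theta(\alpha)].$$
This is nonnegative because $N^\circ$ is peaked. So $\widehat N$ is biased.

Now let $h<u\le v$ and $z\ge0$. For $0\le i\le z+1$, put $N_i=N(u+i,v+2+z-i)$ and $R_i=R(v+2+z-i)$. The line $x+y=u+v+2+z$ contributes
$$\sum_{i=1}^{z+1}\frac{N_iR_i}{R(v+1)}-\sum_{i=0}^{z}\frac{N_iR_i}{R(v+2)}$$
to $\widehat N(u,v)-\widehat N(u-1,v+1)$. For $i\ge1$, the coefficient of $N_i$ is nonnegative, and $N_i\ge N_0$ because $N$ is peaked. So the contribution is at least
$$N_0\sum_{d=0}^z\left[\frac{R(v+1+d)}{R(v+1)}-\frac{R(v+2+d)}{R(v+2)}\right],$$
which is nonnegative by log-concavity. Summing over $z$ completes the proof. ∎

A finitely supported function $\mu\ge0$ on pairs of positive integers is *$h$-peaked* if $\mu(x,y)/\big(\binom{x-1}h\binom{y-1}h\big)$ is peaked on $x,y>h$. We also allow $h=0$ in this definition. If $\mu$ is $h$-peaked, so is $\mu^\circ$. Every $0$-peaked function is biased.

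**Lemma 7.** *Let $\mu$ be $h$-peaked and supported on $x>h$, $y>k$. Then*
$$\mu'(u,v)=\sum_{x,y}\mu(x,y)K_h(x,u)K_k(y,v)$$
*is $h'$-peaked for every $0\le h'<h$.*

*Proof.* Let $N(x,y)=\mu(x,y)/\big(\binom{x-1}h\binom{y-1}h\big)$ and $\eta(u)=\binom{u-1}{h-1}/\binom{u-1}{h'}$. By (5), for $u,v\ge h$,
$$\frac{\mu'(u,v)}{\binom{u-1}{h'}\binom{v-1}{h'}}=\frac kh\,\eta(u)\eta(v)\widehat N(u,v).$$
The function $\eta$ is proportional to $\prod_{h'<c<h}(u-c)$, so it is positive and log-concave for $u\ge h$. By Lemma 6, the right side is peaked on $u,v\ge h$. This gives all the required comparisons with a point $(u,v)$ satisfying $h\le u\le v$. Those with $u<h$ are trivial, because then $\mu'(u,v)=0$. ∎

### A.2 The induction arguments

*Proof of Lemma 3.* We use downward induction on $j$. By (6), each $K_h$ preserves nondecreasing functions. Induction on the length of the list then shows that $f(s,x)$ is nondecreasing in both arguments. This gives all three statements for $j=\ell$.

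Assume the statements for some $j\ge1$, and write $h=h_j$ and $k=k_j$. Fix $s$, and put
$$F(u,v)=\Psi_j(t,u,v),\qquad Z(u,v)=(\Psi_j-\Phi_j)(t,u,v),\qquad\text{where } t=s+w(u)+w(v).$$
Then $F$ is symmetric, and $Z\ge0$ wherever it is defined, which includes $u,v\ge h$.

Let $u>v$ and $d=w(v+1)-w(v)$. Convexity gives $0\le d\le w(u+1)-w(u)$, so statements 1 and 2 for $j$ yield
$$DF(u,v)\ge D\Psi_j(t+d,u,v)+(u-v)\big[\Psi_j(t+d,u,v)-\Psi_j(t,u,v)\big]\ge0.$$
Hence Lemma 5 applies to $F$. For $x\ge y$, definition (3) reads
$$\Psi_{j-1}(s,x,y)=\langle P^\circ,F-Z\rangle+\langle P^+,F\rangle=\langle P,F\rangle-\langle P^\circ,Z\rangle.$$

The weights $P^\circ$ and $P^+$ are nonnegative and independent of $s$. Both $F-Z$ and $F$ are nondecreasing in $s$, since they are values of $\Phi_j$ and $\Psi_j$. This proves statement 1. Statement 2 is Lemma 5(2).

For statement 3, consider $\Phi_{j-1}(s,x,y)$ or $\Phi_{j-1}(s,y,x)$, whenever it is defined. Conditioning on the next pick of each agent expresses it as $\langle Q,F-Z\rangle$, where $Q$ is one of $P$, $\widetilde P$, $P'$ and $\widetilde{P'}$. The last two occur only if $y>h$. Since $F$ and $P^\circ$ are symmetric, parts 1 and 3 of Lemma 5 give $Q\ge P^\circ$ and $\langle Q,F\rangle\le\langle P,F\rangle$ in every case. As $Z\ge0$,
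$$\langle Q,F-Z\rangle\le\langle P,F\rangle-\langle P^\circ,Z\rangle=\Psi_{j-1}(s,x,y).\qquad∎$$

*Proof of Lemma 4.* (1) Call the functions $M(s,\cdot,\cdot)$ the *slices* of $M$. For Borda utilities, on a line $u+v=d$ we have $(MT_j)(s,u,v)=\mu'(u,v)$, where $\mu=M(s-d,\cdot,\cdot)$. Being peaked involves only comparisons within such lines. So if all slices of $M$ are $h_j$-peaked, then by Lemma 7 all slices of $MT_j$ are $h'$-peaked for every $0\le h'<h_j$.

The slices of $M_0$ vanish for $x<y$, so they are $h_1$-peaked. By induction, the slices of $M_{j-1}$ are $h_j$-peaked, and hence so are those of $M_{j-1}^\circ$. The slices of $L=M^\circ_{j-1}T_j$ are then $0$-peaked, and $L$ is biased.

(2) In place of the slices of $M$, use the single function $\mu=\sum_se^{-\lambda s}M(s,\cdot,\cdot)$. The corresponding functions for $M^\circ$ and $MT_j$ are $\mu^\circ$ and $e^{-\lambda w(u)}e^{-\lambda w(v)}\mu'(u,v)$. Since $e^{-\lambda w}$ is positive and log-concave, the extra factors preserve being $h'$-peaked. The induction in (1) therefore applies again. ∎
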